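# The Price of Monotone Signaling in Bayesian Persuasion: Application to Interactive Driving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lead vehicle that advises a connected vehicle would like better traffic reports to produce faster lane choices. Paul and Aprem obtain this behaviour in a supermodular persuasion model by restricting the principal to monotone likelihood ratio (MLR) signaling. We ask how much reward this restriction gives up, and how much of the loss a monotone response actually requires. In one-shot problems, MLR signaling is known to lose nothing with two actions, or when only the posterior mean matters. We determine the worst case in general:

(i) With $m+1$ actions and transitions that do not depend on the action, MLR signaling costs a factor of exactly $m$.

(ii) With action-dependent transitions and a far-sighted agent, it can lose almost all of the reward, already with two states, three external states and four actions.

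(iii) A monotone response needs only posteriors that are ordered by first-order dominance. In the setting of (i), with a single-peaked agent, this weaker restriction costs only a constant factor. The exact constant is $1/z\approx2.537$, where $z\in(0,1)$ solves $(1-z)^2=z\ln(1/z)$.

(iv) No constant bound holds if either hypothesis of (iii) is dropped.

## I. Introduction

In interactive driving, a lead vehicle sees traffic conditions that a connected vehicle cannot see. By choosing what to report, it influences which lane the connected vehicle takes. This is a Bayesian persuasion problem [2] inside a Markov decision process [3], with the lead vehicle as principal and the connected vehicle as agent.

Paul and Aprem [1] approach this problem through order structure. They assume supermodular rewards, learn a supermodular Q function for the principal, and draw signals from its softmax. Every strategy obtained this way is MLR. Higher signals then give higher posteriors, and the agent responds with higher actions.

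However well such a method learns, it cannot beat the best MLR strategy. This paper therefore asks: **in a supermodular model, how far can the best MLR strategy fall below the best Markovian strategy, and is monotonicity itself responsible for the gap?**

The main contributions are:

1. **Price of MLR signaling:** Theorem 1 shows that the worst-case ratio under action-independent transitions is the number of actions minus one. The whole MLR class has no better guarantee than a single threshold alert.
2. **Far-sighted agents:** Theorem 2 gives a model in which the optimal reward is close to one and every MLR strategy earns close to zero. The optimal strategy still induces a monotone policy.
3. **Price of ordered posteriors:** Theorem 3 finds the exact cost of the weakest restriction that guarantees a monotone response. Theorem 4 shows that both of its hypotheses are needed.
4. **Geometric Pooling:** Algorithm 1 converts any signaling strategy into one with ordered posteriors, and attains the ratio in Theorem 3.

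*To our knowledge, these are the first tight worst-case ratios for either order in nonlinear supermodular persuasion.*

## II. Related Work

*a) When monotone signaling is free:* Mensch [5] shows that supermodularity makes a monotone signal optimal when there are two actions, and gives further sufficient conditions for a continuum of actions. In the linear case, where payoffs depend only on the posterior mean, Arieli et al. [8] show for continuous priors that stochastically monotone signals lose nothing. Kolotilin and Zapechelnyuk [6] strengthen this to the likelihood ratio order; see [7, footnote 3]. The lane model simulated in [1] has rewards affine in $\theta^2$, so it falls in the linear case.

*b) Nonlinear preferences:* Kolotilin, Corrao and Wolitzky [9] describe optimal signals beyond the linear case, including negative assortative ones. Our worst-case models use a related pattern, in which higher external states support lower actions.

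*c) Other restricted classes:* Optimal monotone partitions are characterized for leading linear cases in [7]. Worst-case ratios have been studied for deterministic partitions in the linear case [11] and for a limited number of signals [12]. Here signals may be random and arbitrarily many.

*d) Dynamic persuasion:* Optimal Markovian signaling for a far-sighted agent is NP-hard to approximate [3], [4]. Our bounds concern attainable reward and hold for any amount of computation.

*e) Borrowed ideas:* The connection between ordered posteriors and monotone decisions (Lemma 1) is classical [10], [14]. The randomly shifted geometric grid in Algorithm 1 is a standard device from online bidding [13]. What is new is its use in persuasion, together with the matching bound in Lemma 4.

**Outline.** Section III defines the model, Section IV states the results, Section V presents the algorithm, and Section VI works through a driving example. Section VII concludes. Proofs are in the Appendix.

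## III. Problem Formulation

### A. System model

We use the model of [1], with actions numbered from zero. "Increasing" and "decreasing" are meant weakly.

- **State** $s$: an element of a finite ordered set, seen by both parties.
- **External state** $\theta\in\{0,\dots,n\}$: drawn afresh from a full-support prior $\mu_s$ and seen only by the principal.
- **Signal** $g$: an element of a finite ordered set of the principal's choice. It is drawn from a committed strategy $\pi_{s,\theta}$ and gives the posterior $b_{s,g}$. Signals of probability zero are ignored.
- **Action** $a\in\{0,\dots,m\}$, with $m\ge1$: chosen by the agent after seeing $(s,g)$.
- **Rewards and transitions:** the agent receives $R_A(s,\theta,a)$, the principal receives $R_P(s,\theta,a)\ge0$, and the next state has law $P(\cdot\mid s,a)$.

The state chain is ergodic under every policy, and both parties maximize long-run average reward. Among its best responses, the agent chooses one that is best for the principal.

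We call a model *structured* if it satisfies the assumptions that [1] places on rewards, priors and transitions:

- (A1), (A2): $R_P$ is increasing in $s,\theta,a$, and supermodular in $(s,a)$ and in $(\theta,a)$.
- (A3): $\mu_s$ increases with $s$ in the likelihood ratio order.
- (A4), (A5): the tail sums of $P(\cdot\mid s,a)$ are increasing in $s$ and supermodular in $(s,a)$.
- (B1), (B2): $R_A$ is increasing in $s,\theta$, and supermodular in $(s,a)$ and in $(\theta,a)$.

### B. Two orders on signaling strategies

For a belief $b$, write $\bar b(t)=\sum_{\theta\ge t}b(\theta)$. We say that $b'$ *dominates* $b$ if $\bar b'(t)\ge\bar b(t)$ for all $t$.

A strategy is **MLR** if, in every state $s$,
$$\pi_{s,\theta}(g)\,\pi_{s,\theta'}(g')\ge\pi_{s,\theta}(g')\,\pi_{s,\theta'}(g)\qquad(\theta<\theta',\ g<g').$$
It is **ordered** if $b_{s,g'}$ dominates $b_{s,g}$ whenever $g<g'$.

The softmax strategies of [1] are MLR [1, Lemma 1], and MLR strategies are ordered. For a fixed state, let $a(b)$ be the largest action maximizing $\mathbb E_bR_A(s,\theta,a)$.

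**Lemma 1.** *If $R_A$ is supermodular in $(\theta,a)$ and $b'$ dominates $b$, then $a(b')\ge a(b)$. Moreover, a strategy is ordered if and only if $a(b_{s,g})$ is increasing in $g$ for every such $R_A$.*

A far-sighted agent adds to $R_A$ a continuation value that does not depend on $\theta$. This preserves supermodularity in $(\theta,a)$, so its largest best response to an ordered strategy is also increasing in the signal.

### C. Price of a restriction

Let $\mathrm{OPT}$, $\mathrm{OPT}_{\rm ord}$ and $\mathrm{OPT}_{\rm MLR}$ be the suprema of the principal's reward over all Markovian, ordered and MLR strategies, respectively. The *price* of a class $\mathcal C$ over a family of models is the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\mathcal C}$ over models in the family with $\mathrm{OPT}>0$.

## IV. Structural Results

Two further conditions appear in the results.

- **(E) Exogenous state:** $P(\cdot\mid s,a)$ does not depend on $a$. This includes one-shot persuasion.
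- **(S) Single-peaked agent:** in each state, the set $\{b:a(b)\ge j\}$ is convex for every $j$.

Condition (S) holds when $R_A$ is concave in $a$. In that case $a(b)\ge j$ if and only if $\mathbb E_b[R_A(s,\theta,j)-R_A(s,\theta,j-1)]\ge0$.

### A. Price of MLR signaling

**Theorem 1.** *Over structured models with $m+1$ actions satisfying (E), the price of MLR signaling is exactly $m$. A two-signal threshold rule in each state always earns at least $\mathrm{OPT}/m$. The price remains $m$ even with one state, $R_A$ concave in $a$, and $R_P$ independent of $\theta$.*

Besides ordering the posteriors, MLR forces a higher external state to send stochastically higher signals. The principal may instead want to use a rare, very high external state to make a frequent, moderate recommendation credible. MLR forbids this if a lower external state is being used to support a higher recommendation.

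Under (E), the principal can at least keep the most valuable of these uses. A far-sighted agent can remove that choice.

**Theorem 2.** *For every $\delta\in(0,1/20]$ there is a structured model satisfying (S), with two states, three external states, four actions and $R_P\in\{0,1\}$, in which*
$$\mathrm{OPT}=\mathrm{OPT}_{\rm ord}=1-\delta,\qquad \mathrm{OPT}_{\rm MLR}\le12\delta .$$
*The optimum is attained by a two-signal strategy whose unique best response is increasing in both state and signal.*

### B. Price of ordered posteriors

Define
$$f(\xi)=\frac{\xi^2}{\ln\frac1{1-\xi}},\qquad 0<\xi<1. \tag{1}$$
Let $\xi_1\approx0.606$ be the root of $f(\xi)=1-\xi$, and let $\xi_2\approx0.715$ be the maximizer of $f$.

**Theorem 3.** *Over structured models of all sizes satisfying (E) and (S), the price of ordered signaling is exactly*
$$1/f(\xi_1)\approx2.537 .$$
*If $R_P$ does not depend on $\theta$, it is exactly $1/f(\xi_2)\approx2.455$. Both values are approached by models with $R_A$ concave in $a$.*

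On the same family of models, the price of MLR signaling is therefore unbounded, while a monotone response costs only a constant.

**Theorem 4.** *Consider structured models with $m+1$ actions.*

1. *Under (E) alone, the price of ordered signaling is exactly $m$.*
2. *Without (E), it is at least $m$, even with two states and $R_A$ concave in $a$.*

## V. Structured Signaling

Under (E) the states can be treated separately, so we fix one and omit $s$. The following lemma allows us to design beliefs whose average is only dominated by the prior.

**Lemma 2.** *Take finitely many beliefs forming a chain under dominance, with positive weights summing to one. If $\mu$ dominates their weighted average, there is an ordered strategy with the same weights in which each posterior dominates the corresponding belief.*

**Algorithm 1 (Geometric Pooling).** *Input:* any strategy, and $\xi\in(0,1)$. Put $z=1-\xi$.

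1. List the signals in decreasing order of induced action. Assign them consecutive subintervals of $(0,1]$ whose lengths are their probabilities. Let $b_y$ be the posterior at the point $y$. For $y>1$, let $b_y$ be the point mass at $\theta=0$.
2. Draw $U$ uniformly from $[0,1)$ and put $y_k=z^{k+U}$ for $k\ge-1$. Let $B_k$ be the average of $b_y$ over the block $(y_{k+1},y_k]$.
3. For each $k\ge0$, give weight $w_k=\xi^2y_k$ to the belief with tails
$$T_k(t)=\min\Big\{1,\ \sum_{i=-1}^k\bar B_i(t)\Big\}.$$
4. Give the remaining weight to the point mass at $\theta=0$, merge equal beliefs, and apply Lemma 2.

The evidence in each block is shared with every higher recommendation, which makes the beliefs a chain. The geometric weights keep the cost of this sharing bounded. The variable $U$ is drawn once, before the principal commits.

**Lemma 3.** *Assume (B2) and (S). For every $U$, Algorithm 1 returns an ordered strategy. Let $\Pr$ and $\Pr_U$ refer to its input and output. Then for $j\ge1$,*
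$$\mathbb E_U\Pr\nolimits_U[\theta\ge t,\ a\ge j]\ \ge\ f(\xi)\,\Pr[\theta\ge t,\ a\ge j]$$
*whenever $t=0$ or $\xi=\xi_1$.*

## VI. Worked Example: Bayesian Persuasive Driving

This section describes the model of Theorem 2. It is a stylized worst case, and the values below are derived analytically.

- *State:* slow ($s=0$) or cruising ($s=1$).
- *External state:* congested, light or empty traffic ($\theta=0,1,2$). The prior in both states is $(p,\delta,\delta^2)$, where $p=1-\delta-\delta^2$.
- *Action:* a service road ($a=0$) or one of three increasingly fast lanes.
- *Dynamics:* the next state is $1$ with probability $\delta^2$ after $a=0$, and with probability $1-\delta$ after $a\ge1$.
- *Principal's reward:* $R_P=\mathbf 1[a\ge2]$.
- *Agent's reward:* $R_A(s,\theta,a)=\sum_{j=1}^a u_j(s,\theta)$, with the increments in Table I and $\kappa=p/(\delta(1-p))$.

**Table I.** Reward increments of the connected vehicle.

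| | $s=0$, any $\theta$ | $s=1,\ \theta=0$ | $s=1,\ \theta=1$ | $s=1,\ \theta=2$ |
|---|---|---|---|---|
| $u_1$ | $-\kappa$ | $0$ | $0$ | $0$ |
| $u_2$ | $-1$ | $-1$ | $1$ | $2\delta^{-2}$ |
| $u_3$ | $-\delta^{-2}$ | $-\delta^{-2}$ | $\delta^{-2}$ | $\delta^{-2}$ |

The vehicle leaves the service road only if it expects useful reports later. This requires that light traffic is almost always announced. An MLR strategy must then announce an empty road as well, which leaves almost no good news to pool with congestion.

An ordered strategy avoids this problem. It sends "high" always in light traffic, half of the time on an empty road, and never in congestion. Otherwise it sends "low".

**Table II.** Average reward of the lead vehicle.

| Signaling strategy | Reward | At $\delta=0.01$ |
|---|---|---|
| No information | $\delta/(1+\delta)$ | $\approx0.01$ |
| Full revelation | $(1-\delta)(\delta+\delta^2)$ | $\approx0.01$ |
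| Any MLR strategy | $\le12\delta$ | $\le0.12$ |
| **Ordered strategy above** | $1-\delta$ | $0.99$ |

## VII. Conclusion

Supermodularity does not make MLR signaling close to optimal. Its price is the number of actions minus one for an exogenous state, and is unbounded in small models with a far-sighted agent. For a single-peaked agent and an exogenous state, ordered posteriors guarantee the same monotone response to signals at a constant price, which we have determined exactly.

The tight examples use rare external states and large reward ranges, so typical losses may be much smaller. We leave open whether ordered signaling has a finite price for models of each fixed size when transitions depend on the action.

## Appendix

### A. Basic definitions and facts

A function $R(\theta,a)$ is *supermodular* if $R(\theta,a')-R(\theta,a)$ is increasing in $\theta$ for $a'>a$.

Likelihood ratio dominance implies first-order dominance [14]. Under an MLR strategy, therefore, the posteriors are ordered, and the probability of any upper set of signals is increasing in $\theta$.

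Under (E), the agent cannot affect future states, so it plays $a(b_{s,g})$. The principal's reward is then a fixed weighted average of one-shot rewards. It suffices to prove upper bounds on prices for a single state.

We have $f(\xi)=\int_0^1\xi(1-\xi)^u\,du$, and each integrand with $u>0$ is strictly concave in $\xi$. Hence $f$ is strictly concave, with limit $0$ at both ends. Since $f(0.6)<0.4<f(0.7)$, the root $\xi_1$ is unique and lies in $(0.6,0.7)$. Also $f(\xi_1)<0.4<f(0.7)$, so $f'(\xi_1)>0$.

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* For $a<a(b)$, the function $R_A(\cdot,a(b))-R_A(\cdot,a)$ is increasing. It has nonnegative mean under $b$, and hence under $b'$. So $a(b')\ge a(b)$.

Conversely, suppose $\bar b_g(t)>\bar b_{g'}(t)$ for some $g<g'$. The supermodular reward $a\,(\mathbf 1[\theta\ge t]-\bar b_g(t))$ gives action $m$ at $g$ and action $0$ at $g'$. ∎

*Lemma 2.* Let $\tilde\mu$ be the weighted average. Couple $\tilde\theta\sim\tilde\mu$ and $\theta\sim\mu$ by applying their quantile functions to one uniform variable. Then $\theta\ge\tilde\theta$, and the conditional law of $\theta$ is stochastically increasing in $\tilde\theta$.

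Apply this kernel to each belief. The images dominate the originals, still form a chain, and average to $\mu$. If the images are $b_g$ with weights $w_g$, the strategy $\pi_\theta(g)=w_gb_g(\theta)/\mu(\theta)$ induces them. ∎

### C. Proof of Lemma 3

**Step 1: Feasibility.** Block $i$ has length $\xi y_i$, and $\sum_{k\ge i}\xi^2y_k=\xi y_i$. So the weights $w_k$ sum to $\xi y_0<1$, and for $t\ge1$,
$$\sum_{k\ge0}w_kT_k(t)\le\sum_{i\ge-1}\xi y_i\bar B_i(t)=\bar\mu(t).$$
The tails $T_k$ increase with $k$. They are eventually constant, because $B_k$ is eventually constant and the sums are capped at one. Lemma 2 therefore applies.

**Step 2: A bound for fixed $U$.** Let $q=\Pr[a\ge j]$, and assume $q>0$, since otherwise there is nothing to prove. Put $G(y)=\bar b_y(t)\mathbf 1[y\le q]$, and let $G_k$ be the average of $G$ over block $k$. Let $K\ge0$ be the first index with $y_K\le q$.

For $k\ge K$, block $k$ lies in $(0,q]$, so $a(B_k)\ge j$ by (S). The output posterior for $k$ dominates $B_k$, so it induces an action at least $j$. Its tail at $t$ is at least
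$$\min\{1,G_{K-1}+G_k\}\ge G_{K-1}+(1-G_{K-1})G_k .$$

Now measure lengths and probabilities in units of $q$. Then $r=y_K$ is log-uniform on $(z,1]$, so $\mathbb E[\xi r]=f(\xi)$. Put
$$I=\int_0^1G,\qquad d(r)=\frac1r\int_0^rG,\qquad e(r)=\int_r^1(1-G).$$
The input probability is $I$. We also have
$$\sum_{k\ge K}w_k=\xi r,\qquad\sum_{k\ge K}w_kG_k=\xi r\,d(r),\qquad G_{K-1}=\frac{z\,(I-r\,d(r))}{\xi r}.$$
Using $I-r\,d(r)=1-r-e(r)$, the output probability is at least
$$\xi rG_{K-1}+(1-G_{K-1})\,\xi r\,d(r)=zI+d(r)\big(\xi r-z+z\,e(r)\big). \tag{2}$$
If $t=0$, then $I=d=1$ and $e=0$. In that case (2) equals $\xi r$, whose mean is $f(\xi)$.

**Step 3: Averaging when $\xi=\xi_1$.** Now $z=f(\xi)$, so $\mathbb E[\xi r-z]=0$. Note that $z<z/\xi<1$. Let $\rho$ be the minimum of $d$ on $[z/\xi,1]$, attained at $r'$. We claim that for every $r\in(z,1]$,
$$d(r)\big(\xi r-z+z\,e(r)\big)\ge\rho\,(\xi r-z). \tag{3}$$
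This is immediate for $r\ge z/\xi$. For $r<z/\xi$, since $d(r)\le1$,
$$\rho r'=r\,d(r)+\int_r^{r'}G\ \ge\ d(r)\Big(r+\int_r^{r'}G\Big)\ \ge\ d(r)\,(r'-e(r)).$$
Hence $d(r)-\rho\le d(r)e(r)/z$. Also $0\le z-\xi r\le z-\xi z=z^2$. Together these give $(d(r)-\rho)(z-\xi r)\le z\,d(r)e(r)$, which is (3).

By (3), the mean of (2) is at least $zI=f(\xi_1)I$. ∎

### D. A family of one-state models

Fix $c_1,\dots,c_m>0$ with sum at most one, and a small $\delta>0$. Let $\theta\in\{0,\dots,m\}$, with $\mu(i)=\delta^i$ for $i\ge1$ and the remaining mass on $0$. Put $\varphi(0)=-1/\mu(0)$ and $\varphi(i)=c_i\delta^{-i}$, so that $\varphi$ is increasing for small $\delta$. Define
$$R_A(\theta,a)=\sum_{j=1}^a\varphi\big(\min\{\theta,\,m+1-j\}\big).$$
This reward is increasing in $\theta$, supermodular, and concave in $a$.

Call $m+1-a$ the *rank* of action $a$. For $k\le m$, a belief $b$ induces rank at most $k$ if and only if $\mathbb E_b\,\varphi(\min\{\theta,k\})\ge0$.

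In the *matching strategy*, each $\theta=k\ge1$ sends signal $k$. The external state $0$ sends signal $k$ with probability $c_k$, and signal $m+1$ otherwise. Signal $k$ then induces rank at most $k$.

For an arbitrary strategy, let $p_i(k)$ be the probability of rank $k$ given $\theta=i$. Summing the incentive condition over the signals that induce rank $k\le m$ gives
$$p_0(k)\le\sum_{i=1}^kc_ip_i(k)+c_k\sum_{i>k}\delta^{i-k}p_i(k).$$

Take strategies that are $\delta$-optimal within a restricted class, let $\delta\to0$, and pass to a subsequence along which $p$ converges. The limit satisfies
$$p_0(k)\le\sum_{i=1}^kc_ip_i(k)\qquad(1\le k\le m). \tag{4}$$
For MLR strategies, the signals inducing rank at most $k$ form an upper set. Hence
$$F_i(k):=\sum_{l\le k}p_i(l)\ \text{ is increasing in } i. \tag{5}$$
For ordered strategies, the posterior given rank $k$ dominates the posterior given rank $k'>k$. Cross-multiply their tails at $i\ge1$, divide by $\delta^i$, and take the limit. This gives
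$$p_i(k)\,p_0(k')\ge p_i(k')\,p_0(k)\qquad(k<k'). \tag{6}$$
The cross-multiplied inequality holds trivially if either rank is unused.

### E. Proof of Theorem 1

**Step 1: Upper bound.** Take any strategy. Its reward is $\mathbb E R_P(\theta,0)$ plus the $m$ nonnegative terms
$$\mathbb E\big[(R_P(\theta,j)-R_P(\theta,0))\,\mathbf 1[a=j]\big],\qquad j=1,\dots,m.$$
Choose $j$ with the largest term, and let $w=\Pr[a=j]$. If $w=0$, all terms vanish and any strategy does as well.

Otherwise send "high" on the top $w$ of the prior mass, randomizing at the boundary, and "low" elsewhere. This rule is MLR. Its high posterior dominates the original law of $\theta$ given $a=j$, under which $j$ is optimal. By Lemma 1, it induces an action at least $j$.

Since $R_P(\theta,j)-R_P(\theta,0)$ is increasing in $\theta$, the rule earns at least $\mathbb ER_P(\theta,0)$ plus the chosen term. This is at least $1/m$ of the original reward.

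**Step 2: Lower bound.** In Appendix D, take $c_k=\eta^{m+1-k}$ with $0<\eta\le1/2$. Let the principal receive $1/c_k$ at rank $k\le m$, and $0$ at rank $m+1$. As $\delta\to0$, the matching strategy earns at least $m$.

By (4), the limiting MLR reward is
$$\sum_{k=1}^m\frac{p_0(k)}{c_k}\le\sum_{k=1}^mp_k(k)+2m\eta .$$
By (5),
$$p_k(k)=F_k(k)-F_k(k-1)\le F_k(k)-F_{k-1}(k-1).$$
These terms telescope, so $\sum_kp_k(k)\le1$. The price is therefore at least $m/(1+2m\eta)$. Let $\eta\to0$. ∎

### F. Proof of Theorem 2

**Step 1: Assumptions.** Each $u_j$ in Table I is increasing in $s$ and $\theta$, which gives (B1) and (B2). The prior, the transitions and $R_P$ do not depend on $s$, and (A1)–(A5) follow.

In state $0$, $a(b)=0$ for every $b$. In state $1$, we have $u_1=0$ and $u_2\ge\delta^2u_3$, so $a(b)\ge j$ exactly when $\mathbb E_bu_j\ge0$. Thus (S) holds.

**Step 2: The agent's problem.** Fix a strategy. Every state-signal pair is recurrent under every policy. The best responses are therefore exactly the greedy policies in the average-reward optimality equation [15].

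Let $V$ be the agent's relative value before the signal is sent. Let $D=p\,(V(1)-V(0))$, which is the continuation advantage of $a\ge1$ over $a=0$. In state $1$, let $W_g\ge0$ be the best expected immediate reward among actions $a\ge1$ after signal $g$, and put $W=\mathbb EW_g$.

Subtracting the optimality equations of the two states gives
$$D/p=\mathbb E\max\{0,W_g+D\}-\max\{0,D-\kappa\}.$$
If $D<0$, the right side would be nonnegative, a contradiction. So $D\ge0$ and $D=p\,(W+\min\{D,\kappa\})$. By the choice of $\kappa$,
$$W<1/\delta\ \Rightarrow\ D<\kappa,\qquad W>1/\delta\ \Rightarrow\ D>\kappa .$$
In state $0$, the agent plays $0$ in the first case and $1$ in the second. It never plays $a\ge2$ there. State $1$ has stationary probability at most $1-\delta$, so $\mathrm{OPT}\le1-\delta$.

**Step 3: The ordered strategy.** Under the strategy of Section VI, "low" and "high" carry the masses $(p,0,\delta^2/2)$ and $(0,\delta,\delta^2/2)$. The second posterior dominates the first.

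In state $1$, the mass-weighted sums of $(u_2,u_3)$ are $(1-p,\ \tfrac12-p\delta^{-2})$ for "low" and $(1+\delta,\ \tfrac12+\delta^{-1})$ for "high". Hence $W>1/\delta$.

The unique best response plays $1$ in state $0$. In state $1$, it plays $2$ after "low" and $3$ after "high". The principal earns $1-\delta$.

**Step 4: MLR strategies.** If $W<1/\delta$, the chain enters state $1$ with probability $\delta^2$ and leaves it with probability at least $\delta$. The reward is then at most $\delta$.

Suppose $W\ge1/\delta$, and condition on state $1$. The signals with $\mathbb E[u_3\mid g]>0$ form an upper set $\mathcal U$. Since $W_g\le\mathbb E[u_2\mid g]^++\mathbb E[u_3\mid g]^+$,
$$1/\delta\le W\le(\delta+2)+\pi_{1,1}(\mathcal U)/\delta+1 .$$
Thus $\pi_{1,1}(\mathcal U)\ge1-4\delta$. By MLR, $\pi_{1,2}(\mathcal U)\ge1-4\delta$ as well.

Action $2$ is never played on $\mathcal U$, so $\Pr[\theta=2,a=2]\le4\delta^3$. When played, action $2$ must be at least as good as action $1$, and action $3$ at least as good as action $2$. These conditions give
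$$\Pr[\theta=0,a=2]\le\delta+2\delta^{-2}\cdot4\delta^3=9\delta,\qquad\Pr[\theta=0,a=3]\le\delta+\delta^2 .$$
Adding $\Pr[\theta\ge1]=\delta+\delta^2$ yields $\Pr[a\ge2]\le12\delta$. ∎

### G. A bidding inequality

Put $\nu_k=1/k$ for $k\le m$, $\nu_{m+1}=0$, and $\omega_k=\nu_k-\nu_{k+1}$.

**Lemma 4.** *Suppose that $\beta>0$, $\alpha\ge0$, and $f(\xi)\le\beta+\alpha\xi$ on $(0,1)$. Let $\ell_1,\dots,\ell_m$ be nonnegative decreasing functions on $(0,\infty)$, each with finitely many steps and integral at most one. Define*
$$\Lambda_k=\ell_1+\dots+\ell_k,\qquad Y_k=\big|\{y:\Lambda_k(y)\ge1\}\big|,\qquad M_k=\int\min\{1,\Lambda_k\}.$$
*Then*
$$\sum_{k=1}^m\omega_k\,(Y_k-\alpha M_k)\le\beta\ln(m+1)+3 .$$

*Proof.* Up to a null set, $\ell_k(y)=\chi_k([y,\infty))$ for a finitely supported measure $\chi_k$ on $(0,\infty)$ with first moment at most one. We view $\chi_k$ as a collection of fractional bids placed in round $k$.

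**Step 1: Sorting the bids.** Let $\lambda_0$ be a unit mass at $0$, and let $\lambda_k$ be the top unit of mass of $\lambda_{k-1}+\chi_k$. Then $\lambda_k([y,\infty))=\min\{1,\Lambda_k(y)\}$. So $\lambda_k$ has mean $M_k$ and least support point $Y_k$.

Write $\lambda_k-\lambda_{k-1}=\gamma_k-\varepsilon_k$ in positive and negative parts. Then $\gamma_k\le\chi_k$. The measure $\gamma_k$ is supported on $[Y_k,\infty)$, and $\varepsilon_k$ on $[0,Y_k]$. For every $k$,
$$\sigma:=\lambda_0+\sum_{i=1}^m\gamma_i=\sum_{i\le k}\varepsilon_i+\lambda_k+\sum_{i>k}\gamma_i. \tag{7}$$

Let $H+1$ be the mass of $\sigma$, let $x$ be its right-continuous increasing quantile function on $[0,H+1)$, and put $X(h)=\int_0^hx$. The function $x$ is zero on $[0,1)$ and positive afterwards. Let $C_k$ be the first moment of $\sum_{i\le k}\gamma_i$. Then $C_0=0$, $0\le C_k-C_{k-1}\le1$, and $C_m=X(H+1)$.

Let $E_k$ be the mass of the first term on the right of (7). That term is supported on $[0,Y_k]$ and the other two on $[Y_k,\infty)$. It is therefore the lowest $E_k$ units of mass of $\sigma$, and
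$$Y_k\le x(E_k),\qquad C_k=X(E_k)+M_k\ge X(E_k+1).$$
Define $h_k\in[E_k,H]$ by $X(h_k+1)=C_k$. Then
$$Y_k\le x(h_k),\qquad M_k\ge X(h_k+1)-X(h_k). \tag{8}$$

**Step 2: A bound for each bid size.** For $0<y\le x(H)$, put
$$h(y)=\min\{h:x(h)\ge y\},\qquad K(y)=X(h(y)+1),\qquad D(y)=K(y)-X(h(y)).$$
Write $\langle v\rangle$ for $v$ clipped to $[0,1]$. Express both bounds in (8) as integrals over $y$, and discard the nonpositive contribution from $y>x(H)$. This gives
$$Y_k-\alpha M_k\le\int_0^{x(H)}\Big(\mathbf 1[C_k\ge K(y)]-\alpha\big\langle h_k+1-h(y)\big\rangle\Big)\,dy. \tag{9}$$

Fix $y$, and let $\tau$ be the first $k$ with $C_k\ge K$. Then $\tau\ge1$ and $\tau\ge K\ge D\ge y$. Convexity of $X$ and the bound $K-C_k\le(\tau-k)^+$ give
$$\big\langle h_k+1-h(y)\big\rangle\ge\Big\langle1-\frac{K-C_k}{D}\Big\rangle\ge\int_0^1\mathbf 1[k\ge\tau-uD]\,du .$$
For $0<v\le m$ we have $\sum_k\omega_k\mathbf 1[k\ge v]=1/\lceil v\rceil$. Put $\xi=D/(\tau+1)$. The $\omega$-weighted sum of the integrands in (9) is then at most
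$$\frac1\tau-\alpha\int_0^1\frac{du}{\tau+1-uD}=\frac1{\tau(\tau+1)}+\frac1{\tau+1}\Big(1-\frac{\alpha\xi}{f(\xi)}\Big).$$
By the hypothesis on $f$, the last bracket is at most $\beta/(\beta+\alpha\xi)$. The first term is at most $\min\{1,y^{-2}\}$, whose integral is $2$. Using $\tau\ge K$, we obtain
$$\sum_k\omega_k(Y_k-\alpha M_k)\le2+\int_0^{x(H)}\frac{\beta\,dy}{\beta(K(y)+1)+\alpha D(y)}. \tag{10}$$

**Step 3: Reduction to one sequence of bids.** Draw $U$ uniformly from $[0,1)$. Put $x_i=x(U+i)$ for $0\le i\le N$, where $N$ is the last index with $U+N<H+1$. Put $S_i=1+x_1+\dots+x_i$.

For $0<y\le x(H)$, let $i$ be the first index with $x_i\ge y$. Then $U+i$ is uniform on $[h(y),h(y)+1)$. Hence $\mathbb Ex_i=D(y)$ and $\mathbb ES_i=K(y)+1$. By Jensen's inequality, the integral in (10) is at most the expectation of
$$\sum_{i=1}^N\frac{\beta\,(x_i-x_{i-1})}{\beta S_i+\alpha x_i}=\sum_{i=1}^N\Big(\frac{\beta\zeta_i}{\beta+\alpha\zeta_i}-\psi(\zeta_i)\,\zeta_{i-1}\Big). \tag{11}$$
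Here $\zeta_i=x_i/S_i$, so that $\zeta_0=0$ and $1-\zeta_i=S_{i-1}/S_i$, and $\psi(\zeta)=\beta(1-\zeta)/(\beta+\alpha\zeta)$.

The function $\psi$ is decreasing and takes values in $[0,1]$. Add the term $\psi(\zeta_1)\zeta_N\le1$ to close the cycle, and apply the rearrangement inequality:
$$\sum_i\psi(\zeta_i)\zeta_{i-1}\ge\sum_i\psi(\zeta_i)\zeta_i-1 .$$
Using the hypothesis on $f$ once more, (11) is at most
$$1+\sum_i\frac{\beta\zeta_i^2}{\beta+\alpha\zeta_i}\le1+\beta\sum_i\ln\frac1{1-\zeta_i}=1+\beta\ln S_N .$$
Finally, $\mathbb E\ln S_N\le\ln\mathbb ES_N=\ln(1+C_m)\le\ln(m+1)$. ∎

### H. Proof of Theorem 3

**Step 1: Upper bounds.** By (A1) and (A2), each increment $R_P(\theta,j)-R_P(\theta,j-1)$ is nonnegative and increasing in $\theta$. So $R_P(\theta,a)$ is $R_P(\theta,0)\ge0$ plus a nonnegative combination of indicators $\mathbf 1[\theta\ge t,\ a\ge j]$ with $j\ge1$.

By Lemma 3 with $\xi=\xi_1$, some value of $U$ retains at least the fraction $f(\xi_1)$ of the reward of any given strategy. If $R_P$ does not depend on $\theta$, only $t=0$ occurs, and we may use $\xi=\xi_2$.

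**Step 2: The worst-case model.** Let $\beta+\alpha\xi$ be the tangent to $f$ at $\xi_1$ or at $\xi_2$. By Appendix A, $\beta>0$ and $\alpha\ge0$. In Appendix D, take $c_k=1/m$. At an action of rank $l$, let the principal receive
$$m\nu_l+\alpha\sum_{k=1}^m\nu_k\,\delta^{-k}\,\mathbf 1[\theta\ge k]\,\mathbf 1[l\le k].$$
This reward satisfies (A1) and (A2), and does not depend on $\theta$ when $\alpha=0$. As $\delta\to0$, the expected reward converges to
$$m\sum_{k=1}^m\nu_k\,p_0(k)+\alpha\sum_{k=1}^m\nu_k\sum_{l\le k}p_k(l). \tag{12}$$
In the limit, the matching strategy earns at least $(1+\alpha)\mathcal H_m$, where $\mathcal H_m=\sum_{k\le m}1/k$.

**Step 3: Ordered strategies.** Divide $(0,m]$ into consecutive intervals $J_1,\dots,J_{m+1}$, where $J_l$ has length $m\,p_0(l)$. For $1\le i\le m$, put $\ell_i=p_i(l)/(m\,p_0(l))$ on each nonempty $J_l$, and $\ell_i=0$ beyond $m$. Each $\ell_i$ has integral at most one and is decreasing by (6). We use the notation of Lemma 4.

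By (4), $\Lambda_k\ge1$ on $J_1\cup\dots\cup J_k$. Therefore
$$m\sum_{l\le k}p_0(l)\le Y_k,\qquad\sum_{l\le k}p_k(l)\le1-\int_{Y_k}^\infty\ell_k .$$
With $Y_0=M_0=0$, we also have
$$M_k-M_{k-1}\le\int_{Y_k}^\infty\ell_k+\int_{Y_{k-1}}^{Y_k}\min\{1,\ell_k\}.$$
In the last integral, $\ell_k(y)\le1/y$. Also $\nu_k\le\min\{1,1/y\}$ there, because $y\le Y_k\le k$. So these integrals, weighted by $\nu_k$, sum to at most $\int_0^\infty\min\{1,y^{-2}\}\,dy=2$.

Summation by parts and Lemma 4 now bound (12) by
$$\alpha(\mathcal H_m+2)+\sum_k\omega_k(Y_k-\alpha M_k)\le\alpha(\mathcal H_m+2)+\beta\ln(m+1)+3 .$$
Letting $m\to\infty$ shows that the price is at least $(1+\alpha)/(\beta+\alpha)$.

For the tangent at $\xi_2$, we have $\alpha=0$ and $\beta=f(\xi_2)$. For the tangent at $\xi_1$,
$$\beta+\alpha=f(\xi_1)+\alpha(1-\xi_1)=(1+\alpha)f(\xi_1).$$
The resulting lower bounds are $1/f(\xi_2)$ and $1/f(\xi_1)$. ∎

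### I. Proof of Theorem 4

**Part 1.** The upper bound follows from Theorem 1. For the lower bound, use the prior of Appendix D with $\delta<1/(m+1)$, and let $R_P=\mathbf 1[a\ge1]$. Give the agent the reward $R$ defined by $R(\theta,0)=0$ and, for $a\ge1$,
$$R(\theta,a)=Z^a\Phi_a(\theta),\qquad\Phi_a(\theta)=\delta\theta-1+\frac{\mathbf 1[\theta\ge a]}{m\delta^a},\qquad Z=1+\delta^{-m-1}.$$
The increments of $\Phi_a$ in $\theta$ lie in $[\delta,Z\delta]$. So $R$ is increasing in $\theta$ and supermodular.

For each $a\ge1$, pool the external state $a$ with enough of the external state $0$ to form a signal of probability $1/m$. On that signal $\mathbb E\Phi_a>0$. Hence $\mathrm{OPT}=1$.

In an ordered strategy, consider the lowest signal at which some action $a\ge1$ is played. There $\mathbb E\Phi_a\ge0$; we use only the weaker bound $\mathbb E\Phi_a\ge-\delta$. It gives
$$\bar b(a)\ge m\delta^a\big(1-(m+1)\delta\big),$$
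and the same holds at every higher signal. Since $\bar\mu(a)\le\delta^a/(1-\delta)$, the principal earns at most
$$\frac1{m(1-\delta)(1-(m+1)\delta)} .$$
Let $\delta\to0$.

**Part 2.** Use two states with the same prior and the same $R_P$ as in Part 1. Choose an increasing function $\Psi$ with $\Psi(0)=0$ such that $R(\theta,\cdot)-\Psi$ is concave for every $\theta$. For large $L$, put
$$R_A(s,\theta,a)=R(\theta,a)-\Psi(a)+Ls,\qquad P(1\mid s,a)=\tfrac14+\Psi(a)/L .$$
This model is structured, and $R_A$ is concave in $a$.

Fix any strategy, and let $\Delta=V(1)-V(0)$ be the difference of the agent's relative values. In both states, the agent maximizes
$$\mathbb E_bR(\theta,a)+(\Delta/L-1)\Psi(a).$$
Subtracting the two optimality equations gives $|\Delta-L|\le2\max|R|$. The second term above therefore tends to zero as $L\to\infty$, uniformly over strategies.

Both estimates in Part 1 have slack, so for large $L$ they hold in each state. Letting $\delta\to0$ completes the proof. ∎
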